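\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Sharp Threshold for Learning Noisy-or Networks\\ from Third Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear latent variable models, moments of order three determine the parameters as soon as a rank condition holds. Arora, Ge, Ma and Risteski carried this method over to a nonlinear model, the noisy-or network. They treat the nonlinearity as a systematic error of size $\rho\tau$, where $\rho$ is the prior of the hidden variables and $\tau$ is a spectral boundedness parameter.

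We determine how much systematic error the method can bear. As $\rho\to0$, the threshold is exactly $\rho\tau=1/2$. Just above it, we construct two full-rank, incoherent networks in which every three observed variables have the same joint distribution, although every column of one network is at relative distance at least $1/3$ from every column of the other. Below it, third moments determine an incoherent network with enough observed variables up to a vanishing relative error, under a mild bound on the higher-order terms.

The same example shows how far the conditioning assumption of Arora et al.\ can be relaxed. We match it, up to a logarithm, with a dimension-free theorem on exact identifiability. We also give a polynomial-time algorithm whose error is linear in the systematic error.
\end{abstract}

\section{Introduction}

The method of moments owes much of its success to a uniqueness theorem. If the observations depend linearly on the hidden variables, their third moments form a low-rank tensor. By Kruskal's theorem~\cite{Kru77}, this tensor has only one decomposition when its factors have full rank. The uniqueness is robust~\cite{BCV14} and applies to many models~\cite{AMR09}. A nonlinear model gives at best a low-rank tensor plus an error which no amount of data removes. Is that error only a nuisance for the analysis, or can it destroy the information that we want to recover?

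We answer this question for the \emph{single-layer noisy-or network}. It has independent hidden variables $d_1,\dots,d_m\sim\mathrm{Ber}(\rho)$, called diseases, and observed bits $s_1,\dots,s_n$, called symptoms. Given $d$, the symptoms are independent and
\[
\Pr[s_a=0\mid d]=\exp\Big(-\sum_k W_{ak}d_k\Big),
\]
where $W\in\R^{n\times m}$ is nonnegative. It is convenient to work with the entrywise transforms $F=1-\exp(-W)$ and $G=1-\exp(-2W)$. The entry $F_{ak}$ is the probability that disease $k$ triggers symptom $a$. When the weights are bounded, estimating $F$ and estimating $W$ are equivalent.

Arora, Ge, Ma and Risteski~\cite{AGMR17} learn $W$ from the pointwise mutual information (PMI) of pairs and triples of symptoms; see also \cite[Section 4.4]{JGKA19}. These statistics consist of a signal built from $F$ and an error, with an extra factor $\rho$, built from $G$. The authors compare the two by the least $\tau$ for which
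\begin{equation}\label{eq:spb}
GG^\top\preceq\tau\,\big(FF^\top+\sigma_m(F)^2\,\Id\big).
\end{equation}
Their deterministic theorem~\cite[Theorem 3.3]{AGMR17} concerns incoherent networks whose columns have at most $pn$ nonzero entries, with $\rho pm$ small. It gives relative error $\tilde O(\sqrt{mp}\,\rho\tau^{3/2})$ under two main hypotheses. The first is \emph{spectral boundedness}: \eqref{eq:spb} holds, as do its analogues for the next two error terms. The second is \emph{conditioning}: a random third of the rows of $F$ has least singular value $\gtrsim\sqrt{np}$. For $mp\ge1$, the guarantee has content only when $\tau\ll\rho^{-2/3}$.

Other work on noisy-or networks relies on the graph, on generic weights, or on larger marginals. Kearns and Mansour~\cite{KM98} treat bounded in-degree. Halpern and Sontag~\cite{HS13} learn from third moments when the graph is known and of a suitable form. They also verify, for small complete graphs, that third moments give local identifiability at generic weights. Jernite, Halpern and Sontag~\cite{JHS13} learn the graph using quartets. Gordon et al.~\cite{GKMSS23} prove generic local identifiability when all symptoms have the same weights. Lin and Xu~\cite{LX26} characterize when the graph of a Boolean factor model is determined by the whole distribution. We know of no earlier example of full-rank networks with equal third moments, and of no lower bound in terms of $\tau$ or of the conditioning.

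\paragraph{Our example and its converse.}
We show that the parameter $\tau$ of~\cite{AGMR17} governs a phase transition, and we find its location.

\begin{theorem}[Informally stated]
Fix $\gamma>0$ and let $\rho\to0$. Consider full-rank, incoherent networks with sufficiently many symptoms, whose higher-order error terms obey a mild growth bound.
\begin{enumerate}
\item There are two such networks with $\rho\tau\le\frac12+\gamma$ whose marginals of order three are identical, while every column of one is at relative distance at least $1/3$ from every column of the other.
\item Among those with $\rho\tau\le\frac12-\gamma$, the marginals of order three determine $F$ with relative error $o(1)$.
\end{enumerate}
\end{theorem}

In the example each symptom has five parents, and $\sigma_m(F)\asymp\sqrt{\rho\,np}$. We prove that this is optimal too, up to a logarithm. Once the least singular value on each third of the rows exceeds $C\sqrt{\rho\log(1/\rho)\,np}$, third moments determine $W$ \emph{exactly}, with no spectral boundedness assumption.

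The example is caused by the nonlinearity alone. Replace $\mathrm{Ber}(\rho)$ by the Poisson law of mean $\rho$, which is within $\rho^2$ of it in total variation. Then the systematic error vanishes, and Kruskal's theorem tells the same two weight matrices apart.

Our lower bound applies to every estimator that is a function of the marginals of order three, whatever its running time. This includes the algorithm of~\cite{AGMR17} in the limit of infinitely many samples. It does not apply to estimators that use larger marginals.

\section{Preliminaries and overview}\label{sec:overview}

We write $A_k$ for a column and $A^a$ for a row of a matrix $A$, and $A^+$ for its pseudo-inverse. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. In a matrix identity, $O(x)$ is a matrix of spectral norm $O(x)$. Hidden constants are absolute, and $c_0$ and $C_0$ are a small and a large absolute constant. We assume $n\ge\max(m,3)$. Diseases have no canonical order, so we put $\dist(F,F')=\min_\Pi\|F-F'\Pi\|_F$, where $\Pi$ ranges over permutation matrices.

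Two networks with the same $n$, $m$ and $\rho$ are \emph{$3$-equivalent} if every three symptoms have the same joint distribution in both. Primes always refer to the second network.

Let $r=\rho/(1-\rho)$, $c_l=(-r)^{l-1}/l$ and $F^{(l)}=1-\exp(-lW)$. Thus $F^{(1)}=F$ and $F^{(2)}=G$. Each entry of $F^{(l)}$ is an $l$-Lipschitz function of the same entry of $F$, and $0\le F^{(l)}\le lF$ entrywise. Averaging over $d$ gives
\begin{equation}\label{eq:moments}
\log\Pr[s_a=0\text{ for all }a\in S]=\sum_k\log\Big(1+r\prod_{a\in S}e^{-W_{ak}}\Big)-m\log(1+r).
\end{equation}
For $r<1$ define
\begin{equation}\label{eq:MT}
M=\sum_{l\ge1}c_l\,F^{(l)}F^{(l)\top},\qquad
T=\sum_{l\ge1}c_l\sum_k F^{(l)}_k\otimes F^{(l)}_k\otimes F^{(l)}_k .
\end{equation}
On entries with distinct indices, $rM$ and $rT$ are the PMI matrix and tensor of~\cite{AGMR17}; Appendix~\ref{app:pmi} recalls the calculation. In particular, $3$-equivalent networks agree on those entries.

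\begin{definition}
Suppose $\sigma=\sigma_m(F)>0$, and let $\Omega=FF^\top+\sigma^2\Id$. Following~\cite{AGMR17}, let $\tau_l$ be the least number with $F^{(l)}F^{(l)\top}\preceq\tau_l\,\Omega$, and let $\tau=\tau_2$. The network is \emph{$\mu$-incoherent} if every diagonal entry of $FF^+$ is at most $\mu m/n$. We call it \emph{regular} if $\sigma\ge1/n$ and $\rho\tau_l\le10^l$ for all $l\ge3$.
\end{definition}

Regularity only ensures that the terms with $l\ge3$ are of lower order. It allows each $\tau_l$ to be much larger than the critical value $1/(2\rho)$ of $\tau$.

We will twice use an observation of Hoffman and Wielandt~\cite{HW53}. If $U$ is orthogonal, then $(U_{kj}^2)$ is doubly stochastic. By Birkhoff's theorem, for any costs $e_{kj}$,
\begin{equation}\label{eq:birkhoff}
\min_\pi\sum_k e_{k\pi(k)}\le\sum_{k,j}U_{kj}^2\,e_{kj},
\end{equation}
where $\pi$ ranges over permutations.

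\subsection{The construction in brief}

Two obstacles stand in the way of an example.

\medskip\noindent\emph{Obstacle 1: there are too many equations.} Full rank requires at least $m$ different rows. With $m$ different rows, $3$-equivalence imposes about $m^3/6$ equations on $2m^2$ unknowns. We use symmetry to remove most of them. If $W$ is a $5\times5$ circulant and $W'=W^\top$, only two equations remain.

\medskip\noindent\emph{Obstacle 2: the linear problem has no solution.} At $r=0$ full rank implies uniqueness, so we cannot perturb a full-rank solution. We start instead from a pair of rank three, in which the columns of $F$ form a regular pentagon and those of $F'$ form the same pentagon rotated by $\pi/5$. We then add a second harmonic of small amplitude $b$, which makes the rank full. This creates a discrepancy of order $b^2$ between the two signals. The matrix $G$ is quadratic in $F$, so it has a second harmonic of constant size already. It creates a discrepancy of order $\rho$, of the same shape and of the opposite sign. The two cancel for some $b\asymp\sqrt\rho$, and then $\tau\asymp1/\rho$.

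\subsection{Why the threshold is one half}

After whitening, the slice of $T$ at a symptom $c$ is roughly
\[
\diag(F^c)-g\diag(G^c)g^\top,\qquad g=\sqrt{r/2}\,F^+G,\qquad\|g\|^2\le r\tau .
\]
Near the threshold the second term is as large as the first, so we cannot discard it. However, since $G=2F-F\circ F$, the entries $T_{aab}$ reveal $GF^\top$, and this determines $g$. Once $g$ is fixed, a change in $F^c$ changes $G^c$ by at most twice as much. The error can therefore conceal the change only if $2r\tau\ge1$. The entries $T_{aab}$ are not observed, but we show that nearly all of them are determined by the observed ones.

\section{Main results}

\begin{theorem}[Main theorem, above the threshold]\label{thm:lower}
Fix $\delta\in(0,1/4]$ and let $\rho$ be small enough in terms of $\delta$. Let $m$ be a multiple of $5$, and let $n\ge1/\rho$ be a multiple of $3m$. There are $3$-equivalent networks $W,W'\in\R^{n\times m}$ with the following properties.
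\begin{enumerate}
\item All columns of $F$ and $F'$ have the same norm $R$, and $\|F_k-F'_j\|\ge R/3$ for all $k,j$.
\item Each symptom has five parents, and the nonzero entries of $F$ and $F'$ lie in $[\delta/25,2\delta]$.
\item Both networks are regular and $1$-incoherent. As $\rho\to0$, uniformly in $m$ and $n$, both satisfy
\[
\rho\tau\to\frac1{2(1-\delta)},\qquad \frac{\rho R^2}{\sigma_m(F)^2}\to\frac{24}{5\delta^2(1-\delta)} .
\]
\end{enumerate}
\end{theorem}

By the triangle inequality, any estimate computed from the marginals of order three is at distance at least $\|F\|_F/6$ from one of the two networks. Taking $\delta$ small brings $\rho\tau$ as close to $1/2$ as we like. The next theorem shows that this constant cannot be lowered.

\begin{theorem}[Main theorem, below the threshold]\label{thm:upper}
Let $W,W'$ be $3$-equivalent, regular and $\mu$-incoherent. Suppose that both satisfy $\rho\tau\le\frac12-\gamma$ with $\gamma>0$, and put $\zeta=\mu m^2(\log n)/n$. Then
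\[
\dist(F,F')\lesssim\frac{\sqrt\rho+\sqrt\zeta}{\gamma}\,\big(\|F\|_F+\|F'\|_F\big).
\]
\end{theorem}

We turn to the conditioning hypothesis. For a partition $S_1,S_2,S_3$ of the symptoms, let $F_{[i]}$ be the submatrix of $F$ with rows in $S_i$.

\begin{theorem}[Exact identifiability]\label{thm:exact}
Let $W,W'$ be $3$-equivalent. Suppose that for some partition, all six blocks $F_{[i]},F'_{[i]}$ have $m$-th singular value at least $\sigma>0$. Suppose also that all columns of $F$ and $F'$ have norm at most $K\sigma$. If $\rho K^2\log(2K)\le c_0$, then $W=W'$ up to a permutation of the columns.
\end{theorem}

The conditioning hypothesis of~\cite{AGMR17} gives $K=O(1)$. Within that class, then, the systematic error costs no information at all once $\rho$ is below a constant. In Theorem~\ref{thm:lower} every row will be repeated $n/m$ times, and splitting the copies evenly with $\delta=1/4$ gives $K^2=O(1/\rho)$. So Theorem~\ref{thm:exact} is optimal up to the logarithm.

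These two converses are statements about information. The last theorem shows that efficient algorithms reach the same scale.

\begin{theorem}[Algorithm]\label{thm:alg}
Let $F$ have full column rank and be $\mu$-incoherent, with $n\ge C_0\mu m\log n$. Suppose that its columns have norm at most $R$ and that $\sum_{l\ge2}r^{l-1}\tau_l\le\varepsilon\le c_0$. Given the PMI matrix and tensor and $m,\rho,\varepsilon,R$, Algorithm~\ref{alg:main} uses $\mathrm{poly}(n,\log(1/\varepsilon))$ arithmetic operations and singular value decompositions. With probability at least $0.9$, it returns a list of vectors at Hausdorff distance $O(\varepsilon R)$ from the set of columns of $F$.
\end{theorem}

Under the hypotheses of~\cite{AGMR17}, where $\tau$ also bounds $\tau_3$ and $\tau_4$, we have $\tau_l\le\|F^{(l)}\|_F^2/\sigma_m(F)^2\lesssim m$ for all $l$. The relative error is then $O(\rho\tau+\rho^4m)$, in place of $\tilde O(\sqrt{mp}\,\rho\tau^{3/2})$. The proof is in Appendix~\ref{app:alg}.

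\section{Two networks with the same third moments}

\subsection{Reduction to two equations}

Let $q:\Z_5\to(0,1)$. Consider five diseases $k\in\Z_5$ and any number of symptoms, each of which has a \emph{type} $a\in\Z_5$. The \emph{forward} network gives a symptom of type $a$ the weights $-\log q(k-a)$. The \emph{backward} network gives it the weights $-\log q(a-k)$.

Put $\omega=e^{2\pi i/5}$, and define Fourier coefficients by $q(x)^l=\sum_{\xi\in\Z_5}\hat q_l(\xi)\,\omega^{\xi x}$. The next lemma uses the familiar fact that reversing a real signal conjugates its bispectrum. See~\cite{GM95,BNR20} for signals that low-order invariants fail to separate because some of their Fourier coefficients vanish. In our example none vanish, and the bispectra of different powers of $q$ cancel each other.

\begin{lemma}\label{lem:two}
Let $r<1$. The forward and backward networks are $3$-equivalent if both
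\begin{equation}\label{eq:two}
\sum_{l\ge1}c_l\,\hat q_l(1)^2\,\overline{\hat q_l(2)}\qquad\text{and}\qquad\sum_{l\ge1}c_l\,\hat q_l(1)\,\hat q_l(2)^2
\end{equation}
are real.
\end{lemma}

\begin{proof}
Let $\Phi(a_1,\dots,a_t)=\sum_k\log\big(1+r\prod_jq(k-a_j)\big)$. The same expression for the backward network equals $\Phi(-a_1,\dots,-a_t)$. By \eqref{eq:moments} and inclusion-exclusion, it suffices to show that $\Phi$ is even for $t\le3$. The types need not be distinct.

The function $\Phi$ is symmetric, and it is invariant under a common shift of its arguments. So it is constant for $t=1$. For $t=2$, shifting by $a+b$ gives $\Phi(-a,-b)=\Phi(b,a)=\Phi(a,b)$. For $t=3$, expanding the logarithm gives
\[
\Phi(a_1,a_2,a_3)=5r\sum_{\xi_1+\xi_2+\xi_3=0}B(\xi)\,\omega^{-\langle\xi,a\rangle},\qquad
B(\xi)=\sum_lc_l\,\hat q_l(\xi_1)\hat q_l(\xi_2)\hat q_l(\xi_3).
\]
Since $B(-\xi)=\overline{B(\xi)}$, the function $\Phi$ is even if every $B(\xi)$ is real. This is automatic when some $\xi_j$ is zero. Up to order and sign, the other triples are $(1,1,-2)$ and $(1,2,2)$, which give the two sums in \eqref{eq:two}.
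\end{proof}

\subsection{Solving the equations}

Put $u=1-\delta$, $v=\delta/2$ and $\theta_x=2\pi x/5+\pi/10$. For real $s$ and complex $z$, let
\begin{equation}\label{eq:q}
q(x)=u+2v\cos\theta_x+2sv^2\re\big(ze^{2i\theta_x}\big).
\end{equation}
At $s=0$ we have $1-q(x)=\delta(1-\cos\theta_x)$, and $|\cos\theta_x|\le\cos(\pi/10)<0.96$. Hence $1-q$ takes values in $[\delta/25,2\delta]$ when $z$ is bounded and $s$ is small.

It helps to remove the phases from the Fourier coefficients. Let
\[
a_l=e^{-i\pi/10}\hat q_l(1),\qquad b_l=e^{-2i\pi/10}\hat q_l(2).
\]
Then $a_1=v$ and $b_1=sv^2z$. At $s=0$ we have $q^2=u^2+2v^2+4uv\cos\theta_x+2v^2\cos2\theta_x$, so
\begin{equation}\label{eq:level2}
a_2=2uv\quad\text{and}\quad b_2=v^2\qquad\text{at }s=0.
\end{equation}

\begin{lemma}\label{lem:solve}
For all small $s>0$ there is a $z=z(s)$ for which both sums in \eqref{eq:two} are real with $r=s^2$. Moreover $z(s)\to\sqrt u$ as $s\to0$.
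\end{lemma}

\begin{proof}
The first sum is $\sum_lc_la_l^2\overline{b_l}$. Since $e^{5i\pi/10}=i$, the second is $i\sum_lc_la_lb_l^2$. Their imaginary parts are $sE_1$ and $s^2E_2$, where
\begin{align*}
E_1(s,z)&=-v^4\im z+s\sum_{l\ge2}\frac{(-1)^{l-1}s^{2l-4}}{l}\im\big(a_l^2\overline{b_l}\big),\\
E_2(s,z)&=v^5\re(z^2)+\sum_{l\ge2}\frac{(-1)^{l-1}s^{2l-4}}{l}\re\big(a_lb_l^2\big).
\end{align*}
The numbers $a_l,b_l$ are polynomials in $(s,\re z,\im z)$. Near $(s,z)=(0,\sqrt u)$ we have $0<q<1$, so they are bounded by $1$ and have first derivatives $O(l)$. Hence $E_1$ and $E_2$ are continuously differentiable there. By \eqref{eq:level2},
\[
E_1(0,z)=-v^4\im z,\qquad E_2(0,z)=v^5\big(\re(z^2)-u\big).
\]
Both vanish at $z=\sqrt u$. Their Jacobian with respect to $(\re z,\im z)$ has determinant $2v^9\sqrt u\ne0$ at that point. The implicit function theorem gives $z(s)$.
\end{proof}

\subsection{Properties of the example}

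\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q$ from \eqref{eq:q} with $s=\sqrt r$ and $z=z(s)$. Let $W$ consist of $m/5$ disjoint copies of the forward network, each with $n/m$ symptoms of every type. Build $W'$ in the same way from the backward network. Disjoint copies are independent, so $W$ and $W'$ are $3$-equivalent by Lemmas~\ref{lem:two} and~\ref{lem:solve}. Property~2 was checked after \eqref{eq:q}.

Let $C_l$ be the $5\times5$ circulant with entries $1-q(k-a)^l$. Then
\[
F^{(l)}=\sqrt{n/m}\;V(\Id_{m/5}\otimes C_l),\qquad F'^{(l)}=\sqrt{n/m}\;V(\Id_{m/5}\otimes C_l^\top),
\]
where $V$ has orthonormal columns and rows of squared norm $m/n$. So both networks are $1$-incoherent once $C_1$ is invertible, and all ratios in the theorem can be computed from the $C_l$.

\emph{Distances.} All columns of $C_1$ and $C_1^\top$ have the same squared norm, which tends to $\frac{15}2\delta^2$. In the limit $s\to0$, column $k$ of $C_1$ and column $j$ of $C_1^\top$ have entries
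\[
\delta-\delta\cos\big(\tfrac{2\pi(k-a)}5+\tfrac\pi{10}\big)\qquad\text{and}\qquad\delta-\delta\cos\big(\tfrac{2\pi(j-a)}5-\tfrac\pi{10}\big).
\]
The phases differ by an odd multiple of $\pi/5$, so the squared distance is at least $10\delta^2\sin^2(\pi/10)$. The limiting relative distance is at least $\frac2{\sqrt3}\sin(\pi/10)>0.35$. Columns in different copies are orthogonal. This proves property~1.

\emph{Singular values.} Those of $C_1$ are $5\delta$, $5v$ (twice) and $5|b_1|$ (twice). The smallest has square $25rv^4|z|^2=(1+o(1))\frac{25}{16}\rho\delta^4u$. This gives the second limit in property~3. For small $\rho$ it also gives $\sigma_m(F)\ge\rho\ge1/n$.

\emph{Spectral boundedness.} All the $C_l$ are diagonal in the Fourier basis. So $\tau_l$ is the same for both networks, and it is a maximum over frequencies. The eigenvalues of $C_l$ have modulus at most its row sum, which is at most $5l\delta$. Therefore the frequencies $0,\pm1$ contribute at most $4l^2$. The frequencies $\pm2$ contribute
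\[
\frac{|b_l|^2}{2|b_1|^2}=\frac{|b_l|^2}{2rv^4|z|^2}.
\]
Since $b_2\to v^2$ and $|z|^2\to u$, we obtain $\rho\tau\to1/(2u)$.

For general $l$, Taylor's theorem gives $|q^l-u^l-lu^{l-1}(q-u)|\le\binom l2(q-u)^2$. The average of $(q-u)^2$ over $\Z_5$ is $2v^2+2|b_1|^2$. As soon as $|b_1|\le v^2$, it follows that
\[
|b_l|\le l|b_1|+l(l-1)(v^2+|b_1|^2)\le2l^2v^2 .
\]
For small $\rho$ we have $|z|^2\ge2/3$, and so $\rho\tau_l\le3l^4\le10^l$ for all $l\ge3$. Both networks are therefore regular.
\end{proof}

\begin{remark}
Choosing the direction of each copy separately gives $2^{m/5}$ networks that are all $3$-equivalent. Also, full-rank examples exist for \emph{every} $\rho\in(0,1)$. Indeed, replacing $(q,r)$ by $(\lambda q,r/\lambda^3)$ with $0<\lambda<1$ leaves $\Phi(a_1,a_2,a_3)$ unchanged, and $\Phi$ is always even for $t\le2$. The rank stays full and the columns stay distinct.
\end{remark}

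\begin{remark}
For incomplete records the example gives a lower bound against all estimators. Fix the networks, and let each symptom of each patient be recorded independently with probability $\beta\to0$. Then $O(\beta^{-3})$ patients suffice to estimate the marginals of order three to any fixed accuracy. Telling $W$ from $W'$ requires a record with at least four entries, and hence $\Omega(\beta^{-4})$ patients. The constants here depend on the fixed parameters.
\end{remark}

\section{Uniqueness below the threshold}

We begin by filling in the entries with repeated indices. The proof of the following lemma is in Appendix~\ref{app:pmi}.

\begin{lemma}\label{lem:complete}
Let $r\le1/2$ and let $W,W'$ be $3$-equivalent. There is a set $S$ containing all but $O(m\log n)$ symptoms such that $|M_{ab}-M'_{ab}|$ and $|T_{abc}-T'_{abc}|$ are at most $rn^{-10}$ for all $a,b,c\in S$, distinct or not.
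\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\rho+\zeta\le c_0\gamma^2$, since otherwise the bound is trivial. In particular $r$ is small and $n$ is large.

\medskip\noindent\emph{Step 1: restriction to $S$.} By incoherence, $(F^aw)^2\le(\mu m/n)\|Fw\|^2$ for every row $a$ and vector $w$. So the rows outside $S$ carry an $O(\zeta)$ fraction of $\|Fw\|^2$, and the same holds for $F'$. These rows contribute $O(\sqrt\zeta)(\|F\|_F+\|F'\|_F)$ to the distance. Deleting them multiplies $\sigma^2$ by at least $1-O(\zeta)$, and therefore multiplies each $\tau_l$ by at most $1+O(\zeta)$. From now on all matrices are restricted to $S$. Both networks then satisfy
\[
\sigma\ge\frac1{2n},\qquad r\tau_2\le\frac{1-\gamma}2,\qquad r\tau_l\le2\cdot10^l\quad(l\ge2).
\]

\medskip\noindent\emph{Step 2: the two whitenings are comparable.} We have $\sum_{l\ge2}|c_l|\tau_l\le\frac14+O(r)\le0.3$. Thus
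\[
0.7\,FF^\top-0.3\,\sigma^2\Id\preceq M\preceq1.3\,FF^\top+0.3\,\sigma^2\Id ,
\]
and the $m$-th largest eigenvalue of $M$ lies in $[0.4\sigma^2,1.6\sigma^2]$. The same holds for $M'$, and $\|M-M'\|\le rn^{-9}$. It follows first that $\sigma\asymp\sigma'$, and then that $\Omega$ and $\Omega'$ are within constant factors of each other in the semidefinite order.

Let $L=F^+$ and $L'=F'^+$. Then $\|L\Omega L^\top\|=\|L'\Omega'L'^\top\|=2$. Consequently, for $A\in\{L,L'\}$,
\begin{equation}\label{eq:cross}
\|AF\|,\ \|AF'\|\lesssim1,\qquad\|AF^{(l)}\|^2,\ \|AF'^{(l)}\|^2\lesssim10^l/r\quad(l\ge2).
\end{equation}
Put $\Gamma=\sqrt{r/2}\,G$ and $g=L\Gamma$, and define $\Gamma'$ and $g'=L'\Gamma'$ likewise. For these matrices we keep the exact constant:
\begin{equation}\label{eq:g}
\|g\|^2,\ \|g'\|^2\le(1-\gamma)/2 .
\end{equation}

\medskip\noindent\emph{Step 3: the two systematic errors agree up to a rotation.} Write $X\approx Y$ if $\|X-Y\|\lesssim\sqrt r$. Define a matrix $N$ by $N_{ab}=2M_{ab}-T_{aab}$. Since $2F^{(l)}-F^{(l)}\circ F^{(l)}=F^{(2l)}$, we have $N=\sum_lc_lF^{(2l)}F^{(l)\top}$.

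For $A,B\in\{L,L'\}$, multiply $M-M'$ and $\sqrt{r/2}\,(N-N')$ by $A$ on the left and by $B^\top$ on the right. By Lemma~\ref{lem:complete}, the results have norm $O(rn^{-7})$. By \eqref{eq:cross}, the terms with $l\ge3$ in the first expression total $O(r)$, and the terms with $l\ge2$ in the second total $O(\sqrt r)$. Hence
\begin{align}
A(FF^\top-\Gamma\Gamma^\top)B^\top&\approx A(F'F'^\top-\Gamma'\Gamma'^\top)B^\top,\label{eq:Meq}\\
A\,\Gamma F^\top B^\top&\approx A\,\Gamma'F'^\top B^\top.\label{eq:Neq}
\end{align}
Let $P=LF'$ and $Q=(L'F)^\top$. Both have norm $O(1)$. Taking $(A,B)=(L,L')$ and $(L',L)$ in \eqref{eq:Neq} gives
\[
L\Gamma'\approx gQ,\qquad(L'\Gamma)^\top\approx Pg'^\top .
\]
With these substitutions, \eqref{eq:Meq} for $(L,L')$ reads $Q-gPg'^\top\approx P-gQg'^\top$. That is, $Q-P\approx-g(Q-P)g'^\top$. By \eqref{eq:g} this forces $Q\approx P$.

Next, \eqref{eq:Meq} for $(L,L)$ reads $\Id-gg^\top\approx PP^\top-gPP^\top g^\top$. That is, $PP^\top-\Id\approx g(PP^\top-\Id)g^\top$, which forces $PP^\top\approx\Id$. So there is an orthogonal matrix $U$ with
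\begin{equation}\label{eq:U}
P\approx U,\qquad Q\approx U,\qquad L\Gamma'\approx gU,\qquad(L'\Gamma)^\top\approx Ug'^\top .
\end{equation}

\medskip\noindent\emph{Step 4: contraction.} Let $T_c=\sum_lc_lF^{(l)}\diag\big((F^{(l)})^c\big)F^{(l)\top}$ be the slice of $T$ at a symptom $c$. By \eqref{eq:cross}, \eqref{eq:U} and $F^{(l)}\le lF$,
\begin{align*}
LT_cL'^\top&=\diag(F^c)\,U-g\diag(G^c)\,Ug'^\top+E_c,&\|E_c\|_F&\lesssim\sqrt r\,\|F^c\|,\\
LT'_cL'^\top&=U\diag(F'^c)-g\,U\diag(G'^c)g'^\top+E'_c,&\|E'_c\|_F&\lesssim\sqrt r\,\|F'^c\|.
\end{align*}
Define $m\times m$ matrices by $(Z_c)_{kj}=U_{kj}(F_{ck}-F'_{cj})$ and $(Y_c)_{kj}=U_{kj}(G_{ck}-G'_{cj})$. Subtracting the two lines and using Lemma~\ref{lem:complete},
\[
\|Z_c-gY_cg'^\top\|_F\lesssim\sqrt r\,\big(\|F^c\|+\|F'^c\|\big)+rn^{-7}.
\]
Entrywise we have $|Y_c|\le2|Z_c|$. So \eqref{eq:g} gives $\|gY_cg'^\top\|_F\le(1-\gamma)\|Z_c\|_F$, and the left side above is at least $\gamma\|Z_c\|_F$. We square, sum over $c$ and use $\|F\|_F\ge1/(2n)$ to obtain
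\[
\sum_{k,j}U_{kj}^2\|F_k-F'_j\|^2=\sum_c\|Z_c\|_F^2\lesssim\frac r{\gamma^2}\big(\|F\|_F+\|F'\|_F\big)^2 .
\]
By \eqref{eq:birkhoff}, the left side is at least $\dist(F,F')^2$.
\end{proof}

\section{Exact identifiability under weak conditioning}

Without spectral boundedness, the whitened error may have large spectral norm. However, the \emph{difference} between the errors of two networks is small in nuclear norm, compared with the cost of matching their columns. We prove that the difference between the signals controls that cost, with no dependence on the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $x_k=F_k$, $y_j=F'_j$ and $R=K\sigma$. Put
\[
d_{kj}=\|x_k-y_j\|,\qquad D=\min_\pi\sum_kd_{k\pi(k)},\qquad\eta=rRD/\sigma^2 .
\]
We will show that $D\lesssim\eta R\log(2K)=rK^2\log(2K)\,D$, which forces $D=0$.

\medskip\noindent\emph{Step 1: the signals are close in nuclear norm.} The columns of $F^{(l)}$ and $F'^{(l)}$ have norm at most $lR$, and they can be matched at total cost at most $lD$. By $3$-equivalence, on distinct indices the difference of the terms $l=1$ in \eqref{eq:MT} is minus the difference of the terms $l\ge2$. We telescope each matched pair and sum over $l$. For $i\ne i'$ this gives
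\begin{equation}\label{eq:nuc2}
\big\|F_{[i]}F_{[i']}^\top-F'_{[i]}F'^\top_{[i']}\big\|_*\le\sum_{l\ge2}|c_l|\,2l^2RD\lesssim rRD .
\end{equation}
In the same way, the $S_1\times S_2\times S_3$ block of
\begin{equation}\label{eq:nuc3}
\sum_kx_k^{\otimes3}-\sum_jy_j^{\otimes3}
\end{equation}
is a sum of rank-one tensors whose norms total at most $\sum_{l\ge2}|c_l|\,3l^3R^2D\lesssim rR^2D$.

\medskip\noindent\emph{Step 2: a common rotation.} Let $P_i=F_{[i]}^+F'_{[i]}$ and $Q_i=(F'^+_{[i]}F_{[i]})^\top$. Applying $F_{[i]}^+$ and $F'^+_{[i']}$ to the two sides of the matrix in \eqref{eq:nuc2} gives $\|Q_{i'}-P_i\|_*\lesssim\eta$ for $i\ne i'$. These relations connect all six matrices, so any two of them are within $O(\eta)$ in nuclear norm. Applying $F_{[1]}^+$ and $F_{[2]}^+$ instead gives $\|\Id-P_1P_2^\top\|_*\lesssim\eta$.

Let $P=(P_1+P_2)/2$ and $H=(P_1-P_2)/2$. Then $PP^\top=\Id+E+HH^\top$, where $E$ is symmetric and $\|E\|_*,\|H\|_*\lesssim\eta$. Split $E=E_+-E_-$ into its positive and negative parts, and let $s_1,\dots,s_m$ be the singular values of $P$. From $PP^\top\succeq\Id-E_-$ we get $\sum_i(1-s_i)_+\le\tr E_-$. From $PP^\top\preceq\Id+E_++HH^\top$ we get
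\[
\sum_is_i\le\big\|\,[\,(\Id+E_+)^{1/2}\ \ H\,]\,\big\|_*\le m+\tr E_++\|H\|_* .
\]
Together these give $\sum_i|s_i-1|\lesssim\eta$. So one orthogonal matrix $U$, the polar factor of $P$, is within $O(\eta)$ of every $P_i$ and $Q_i$ in nuclear norm.

\medskip\noindent\emph{Step 3: decomposition into atoms.} Consider $m\times m$ arrays with entries in $\R^n$. An \emph{atom} is an array of the form $(\beta_jw_k)_{kj}$ or $(\beta_kw_j)_{kj}$, where the scalars $\beta_j$ and the vectors $w_k$ satisfy $\sum_j\beta_j^2\le1$ and $\sum_k\|w_k\|^2\le1$. We claim that the array
\[
Z_{kj}=U_{kj}(x_k-y_j)
\]
is a combination of atoms whose coefficients have total absolute value $O(\eta R)$.

Apply $F_{[1]}^+$ to the first mode and $F'^+_{[2]}$ to the second mode of the block of \eqref{eq:nuc3}. The result is the array $(Q_2)_{kj}x_k-(P_1)_{kj}y_j$, restricted to the coordinates in $S_3$. A rank-one tensor of unit norm is an atom, so this array is a combination of atoms of total weight $O(rR^2D/\sigma^2)=O(\eta R)$. By the singular value decompositions of $Q_2-U$ and $P_1-U$, replacing $Q_2$ and $P_1$ by $U$ adds atoms of total weight $O(\eta R)$. The coordinates in $S_1$ and $S_2$ are treated in the same way, and adding the three arrays proves the claim.

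\medskip\noindent\emph{Step 4: one scale at a time.} First consider the pairs with $d_{kj}<\sigma/2$. Distinct columns of the same network are at distance at least $\sigma$, so these pairs form a partial matching. By Cauchy--Schwarz, the entries of an atom along a partial matching have total norm at most $1$. Hence
\[
\sum_{d_{kj}<\sigma/2}U_{kj}^2d_{kj}\le\sum_{d_{kj}<\sigma/2}\|Z_{kj}\|\lesssim\eta R .
\]

For larger distances we use a Fourier representation, as in the theory of operator Lipschitz functions~\cite{AP16}. Let $h$ be a standard Gaussian vector in $\R^n$. For $t>0$, define a linear functional on arrays by
\[
\Psi_t(X)=\E\sum_{k,j}U_{kj}\,\langle h,X_{kj}\rangle\,\sin\big(\langle h,x_k-y_j\rangle/t\big).
\]
On the atom $X_{kj}=\beta_jw_k$, the sum is the imaginary part of
\[
\sum_{k,j}U_{kj}\,\big(\langle h,w_k\rangle e^{i\langle h,x_k\rangle/t}\big)\big(\beta_je^{-i\langle h,y_j\rangle/t}\big).
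\]
Since $\|U\|=1$, we get $|\Psi_t(X)|\le\E\big(\sum_k\langle h,w_k\rangle^2\big)^{1/2}\le1$. The other kind of atom is symmetric. Now $\E[h\sin\langle h,z\rangle]=ze^{-\|z\|^2/2}$ for $z\in\R^n$, so Step~3 yields
\[
\sum_{k,j}U_{kj}^2\,\frac{d_{kj}^2}t\,e^{-d_{kj}^2/(2t^2)}=\Psi_t(Z)\lesssim\eta R .
\]
Every term is nonnegative, and a term with $t\le d_{kj}\le2t$ is at least $U_{kj}^2d_{kj}/4$. The range $[\sigma/2,2R]$ is covered by $O(\log(2K))$ such intervals. With \eqref{eq:birkhoff} we conclude that $D\le\sum_{k,j}U_{kj}^2d_{kj}\lesssim\eta R\log(2K)$.
\end{proof}

\section{Conclusions}

Spectral boundedness was introduced as a tool for analyzing one algorithm. It turns out to mark the point at which third moments stop determining a noisy-or network in the worst case. Arora et al.\ report $\tau<6$ for the QMR-DT medical network, so with priors of order $1/m$ that network has $\rho\tau$ far below $1/2$.

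Several questions remain. We do not know whether two full-rank networks can agree on all marginals of order four, or of every fixed order. We do not know whether the error in Theorem~\ref{thm:upper} can be taken to be zero, or whether the logarithm in Theorem~\ref{thm:exact} is needed. Finally, our algorithm has vanishing error only when $\rho\tau\to0$, and it would be interesting to reach the constant $1/2$ in polynomial time.

\appendix

\section{The PMI tensor and its missing entries}\label{app:pmi}

Let $\lambda_S$ be the left side of \eqref{eq:moments}. For distinct indices, the PMI matrix and tensor have entries
\[
\lambda_{ab}-\lambda_a-\lambda_b\qquad\text{and}\qquad\lambda_{ab}+\lambda_{bc}+\lambda_{ca}-\lambda_{abc}-\lambda_a-\lambda_b-\lambda_c .
\]
Expanding the logarithm gives $\lambda_S=r\sum_lc_l\sum_k\big(\prod_{a\in S}e^{-lW_{ak}}-1\big)$. Fix $l$ and $k$, and let $x,y,z$ be the three exponentials. The two combinations above become $(1-x)(1-y)$ and $(1-x)(1-y)(1-z)$. This gives $rM_{ab}$ and $rT_{abc}$, as in~\cite[Appendix A]{AGMR17}.

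\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\ell=\lceil14\log_2n\rceil+3$. For each symptom $a$, let $v_a\in\R^{2\ell m}$ list row $a$ of $F^{(l)}$ and of $F'^{(l)}$ for all $l\le\ell$.

Any finite family in $\R^{2\ell m}$ has a subfamily of size at most $2\ell m$ that represents every member with coefficients in $[-1,1]$. To see this, take a basis of its span of maximum volume and apply Cramer's rule. Choose such a set of indices $I_1$ for $[n]$, then $I_2$ for $[n]\setminus I_1$, and then $I_3$ for $[n]\setminus(I_1\cup I_2)$. Let $S$ consist of the remaining symptoms.

The terms $l\le\ell$ of $T_{abc}-T'_{abc}$ form a trilinear function $\Delta(v_a,v_b,v_c)$. The other terms total at most $2mr^\ell$ in absolute value. So $|\Delta(v_a,v_b,v_c)|\le2mr^\ell$ whenever $a,b,c$ are distinct. For arbitrary $a,b,c\in S$, expand $v_a$ over $I_1$, $v_b$ over $I_2$ and $v_c$ over $I_3$. Only triples of distinct indices appear, and therefore
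\[
|T_{abc}-T'_{abc}|\le(n^3+1)\,2mr^\ell\le4n^4r^\ell\le rn^{-10}.
\]
The argument for $M$ is the same.
\end{proof}

\section{The algorithm}\label{app:alg}

The algorithm diagonalizes the slices of $T$ simultaneously, an idea that goes back to Jennrich~\cite{Har70}. The random partition, the whitening formula and the completion of the square in \eqref{eq:square} follow~\cite{AGMR17}. To locate joint eigenvalues without assuming gaps, we use the quadratic pseudospectrum of~\cite{CLV23} after a random projection. Below, $M_{ij}$ is the $S_i\times S_j$ block of $M$, and $T_c$ is the $S_1\times S_2$ block of the slice at $c\in S_3$. Only entries with distinct indices are used.

\begin{algorithm}[h]
\caption{Recovering $F$ from whitened slices}\label{alg:main}
\begin{enumerate}
\item Assign each symptom independently and uniformly to $S_1$, $S_2$ or $S_3$.
\item Let $V_i$ hold the top $m$ left singular vectors of $M_{i,i+1}$, with indices modulo $3$. Put $N_{ij}=V_i^\top M_{ij}V_j$, and let $Q$ be the symmetric part of $N_{12}N_{32}^{-1}N_{31}$. For $c\in S_3$, put $H_c=Q^{-1/2}V_1^\top T_cV_2N_{12}^{-1}Q^{1/2}$.
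\item Draw $\Phi\in\R^{J\times S_3}$ with independent $\mathcal N(0,1/J)$ entries, where $J=\lceil C_0\log n\rceil$. For $z\in\R^J$, let $\mathcal S(z)$ be the vertical stack of the matrices $\sum_c\Phi_{jc}H_c-z_j\Id$ for $j\le J$.
\item Let $\beta=C_0\varepsilon R$ and $\mathcal Z_t=\{z\in(t/\sqrt J)\Z^J:\sigma_m(\mathcal S(z))\le2t\}$. Compute $\mathcal Z_\beta$ by passing from coarse scales $t$ to fine ones.
\item For each $z\in\mathcal Z_\beta$, let $w$ be a least right singular vector of $\mathcal S(z)$, and let $\hat x=(w^\top H_cw)_{c\in S_3}$. Output $(\Lambda_1\hat x,\Lambda_2\hat x,\hat x)$, where $\Lambda_1=M_{12}V_2(M_{32}V_2)^+$ and $\Lambda_2=M_{21}V_1(M_{31}V_1)^+$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\sigma=\sigma_m(F)$, so that $\sigma\le R$. By the matrix Chernoff bound~\cite[Theorem 1.1]{Tro12}, we have $F_{[i]}^\top F_{[i]}\succeq\frac14F^\top F$ for all $i$, except with probability $3m\exp(-\Omega(n/(\mu m)))\le0.05$. We assume this event.

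\medskip\noindent\emph{Whitening.} Let $\Gamma$ have the columns $r^{(l-1)/2}F^{(l)}_k$ for $l\ge2$ and $k\le m$. Then $\Gamma\Gamma^\top\preceq\varepsilon\Omega$. So $\Gamma=FX+\sigma Y$, where $X=F^\top\Omega^{-1}\Gamma$ and $Y=\sigma\Omega^{-1}\Gamma$ have norm at most $\sqrt\varepsilon$. Also $M=FF^\top+\Gamma\Sigma\Gamma^\top$ for a diagonal $\Sigma$ of norm at most $1$. Put $A=\Id+X\Sigma X^\top$ and $\tilde F=F+\sigma Y\Sigma X^\top A^{-1}$. Expanding gives
\begin{equation}\label{eq:square}
M=\tilde FA\tilde F^\top+O(\varepsilon\sigma^2),\qquad\tilde F=F+O(\varepsilon\sigma),\qquad A=\Id+O(\varepsilon).
\end{equation}
By Wedin's theorem~\cite{Wed72}, perturbing a rank-$m$ matrix by $\varepsilon$ times its $m$-th singular value moves its top $m$ singular subspace by an angle $O(\varepsilon)$. So the span of $V_i$ is within $O(\varepsilon)$ of the span of $F_{[i]}$, and $B_i=V_i^\top F_{[i]}$ satisfies $\|B_i^{-1}\|\lesssim1/\sigma$. Therefore
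\[
\|B_i^{-1}V_i^\top\Gamma_{[i]}\|\lesssim\sqrt\varepsilon,\qquad N_{ij}=B_i(\Id+O(\varepsilon))B_j^\top,\qquad Q=B_1(\Id+O(\varepsilon))B_1^\top .
\]
In particular $Q^{-1/2}B_1=U+O(\varepsilon)$ for an orthogonal $U$, and $B_2^\top N_{12}^{-1}Q^{1/2}=U^\top+O(\varepsilon)$.

We have $T_c=F_{[1]}\diag(F^c)F_{[2]}^\top+\Gamma_{[1]}\diag(\Theta^c)\Gamma_{[2]}^\top$, where $\Theta$ has the columns $(-1)^{l-1}F_k^{(l)}/l$. It follows that $H_c-U\diag(F^c)U^\top$ is a sum of three terms of the form $E_1\diag(\Xi^c)E_2$. In each term $\Xi\in\{F_{[3]},\Theta_{[3]}\}$, the matrices $E_1,E_2$ do not depend on $c$, and $\|E_1\|\|E_2\|\lesssim\varepsilon$. For any matrix $\Xi$ and any unit vector $w$,
\begin{equation}\label{eq:stack}
\sum_c\|E_1\diag(\Xi^c)E_2w\|^2\le\|E_1\|^2\|E_2\|^2\max_j\|\Xi_j\|^2 .
\end{equation}

\medskip\noindent\emph{Projection.} Let $x_k$ be the columns of $F_{[3]}$, and let $y_k=\Phi x_k$. The vectors $F_k^{(l)}/l$ lie on the curve $t\mapsto(1-e^{-tW_k})/t$, $t\ge1$. This curve is monotone in each coordinate, so its length is at most $\sqrt nR$, and it has an $(R/n)$-net of polynomial size. By the Johnson--Lindenstrauss lemma, with probability $0.95$ the map $\Phi$ has norm at most $n$ and preserves within a factor $2$ the norms of all $x_k-x_{k'}$ and of all net points restricted to $S_3$. Then all columns of $\Phi F_{[3]}$ and $\Phi\Theta_{[3]}$ have norm at most $3R$.

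For a unit vector $w$, put $\pi_k=(U^\top w)_k^2$. Applying \eqref{eq:stack} to $\Phi\Xi$ and to $\Xi$ gives
\begin{equation}\label{eq:oracle}
\Big|\,\|\mathcal S(z)w\|-\Big(\sum_k\pi_k\|y_k-z\|^2\Big)^{1/2}\Big|\le\beta,\qquad
\Big\|(w^\top H_cw)_c-\sum_k\pi_kx_k\Big\|\le\beta .
\end{equation}
In particular, $\sigma_m(\mathcal S(z))$ is within $\beta$ of $\min_k\|y_k-z\|$.

\medskip\noindent\emph{Search.} For $t\ge\beta$, every point of $\mathcal Z_t$ is within $3t$ of some $y_k$, and every $y_k$ is within $t/2$ of a point of $\mathcal Z_t$. A ball of radius $O(t)$ contains $2^{O(J)}=\mathrm{poly}(n)$ points of the lattice, so $|\mathcal Z_t|\le\mathrm{poly}(n)$. Start at the least $t=2^i\beta$ with $i\ge0$ and $t\ge3R$. There $\mathcal Z_t$ lies within $4t$ of the origin. For $t\ge2\beta$, the set $\mathcal Z_{t/2}$ lies within $2t$ of $\mathcal Z_t$. So enumeration finds $\mathcal Z_\beta$ after $O(\log(1/\varepsilon))$ halvings.

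Now let $z\in\mathcal Z_\beta$, and let $j$ be any index with $\|y_j-z\|\le3\beta$. By \eqref{eq:oracle}, the vector $w$ of step~5 satisfies $\sum_k\pi_k\|y_k-y_j\|^2\lesssim\beta^2$. Hence $\sum_k\pi_k\|x_k-x_j\|^2\lesssim\beta^2$, and so $\|\hat x-x_j\|\lesssim\beta$. Every $z$ has such a $j$, and every $j$ has such a $z$.

\medskip\noindent\emph{The other two blocks.} Let $B=A\tilde F_{[2]}^\top V_2$, which satisfies $\|B^{-1}\|\lesssim1/\sigma$. By \eqref{eq:square}, for $i=1,3$ we have $M_{i2}V_2=\hat F_iB$ with $\hat F_i=F_{[i]}+O(\varepsilon\sigma)$. Thus $\Lambda_1=\hat F_1\hat F_3^+$. Since $\|F_{[1]}w\|\le2\|F_{[3]}w\|$ for all $w$, we get $\|\Lambda_1\|\lesssim1$ and $\Lambda_1F_{[3]}=F_{[1]}+O(\varepsilon\sigma)$. The same holds for $\Lambda_2$. So the output for $z$ is within $O(\varepsilon R)$ of $F_j$.
\end{proof}

Both whitening factors in $H_c$ have norm $O(1/\sigma)$. The proof is therefore unchanged if each entry of $M$ and $T$ is known only to within $\varepsilon\sigma^2\min(1,R)/n^3$. When $\rho$, $\varepsilon$, $\sigma$ and the probabilities $\Pr[s_a=s_b=s_c=0]$ are at least inverse polynomial in $n$, empirical frequencies from polynomially many samples give this accuracy.

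\end{document}
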